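# A Leave-One-Out Empirical Fisher Method for Mini-Batch Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Fisher (EF) optimisers, including the improved EF (iEF) method of Wu et al., invert the Gram matrix of the per-sample gradients in a mini-batch and apply it to a scaling vector. This paper determines how that vector must be chosen when there are more parameters than samples in a batch. Suppose the scaling ignores the signs of the gradients. If the mean update vanishes at every stationary point, then each sample must be scaled by the reciprocal of its diagonal entry in the inverse Gram matrix, times a factor that does not depend on that sample. EF and iEF both fail this test, and mini-batch iEF can diverge on linearly independent data.

The resulting leave-one-out EF (looEF) method has the same order of cost as EF. Under i.i.d. sampling, its mean update is exactly a positive semi-definite matrix times the true gradient. Under a quantitative full-rank condition with constant $\chi$, this matrix is proportional, within a factor $8\chi$, to the inverse of the damped population iEF matrix. This holds even when the algorithm uses no damping. It gives a stationarity rate for smooth losses and a loss bound for two-class linear models with arbitrary labels. For those models, undamped looEF is as fast as any method taking bounded steps in the span of the current batch, up to a factor depending only on $\chi$, the accuracy and the logit scale.

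The condition is proved in two cases: for all bounded logit Jacobians with an explicit damping ($\chi=5$), and without damping for Gaussian features with a power-law spectrum.

## 1 Introduction

Natural Gradient Descent (NGD) [1] pre-conditions the gradient with the Fisher matrix. The EF method replaces this matrix by one built from gradients that back-propagation already provides, and its weaknesses are well documented [2]. Wu, Yu, Zhang and Woodland [3] traced one weakness to the fact that EF asks every sample for the same loss reduction. Their iEF method asks instead for a reduction proportional to the squared norm of the gradient at the logits. In their experiments it works well with almost no damping.

The convergence theory in [3] concerns the full-batch flow, but the optimiser is run on mini-batches much smaller than the parameter count. A good step for one batch need not be a good step for the whole loss, because each gradient is pre-conditioned by a matrix that contains it. Three questions therefore remain. Which per-sample loss reductions make the stochastic method optimise the right objective? Can a small, undamped batch imitate NGD on the whole distribution? Could a different choice be much faster?

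**Our Contributions:** All update rules whose mean vanishes at stationary points are first described. Within the EF family, this leaves one scaling vector up to leave-one-out factors (Sec. 4). That scaling defines the looEF method.

The main technical result is a two-sided bound on the mean pre-conditioner of looEF, which needs no Gaussian or incoherence assumption. Under a quantitative full-rank condition, it shows that looEF approximates damped NGD in the iEF metric, with a damping supplied by the batch size itself. Convergence rates follow (Sec. 5). Under the same condition, undamped looEF is shown to be optimal at fixed accuracy and logit scale on two-class linear models, among methods with bounded steps in the span of the current batch (Sec. 6). Proofs are given in the appendices.

## 2 Related Work

**Sample-Space NGD:** Inverting a batch Gram matrix underlies iEF and several related optimisers [4, 5, 6]. Goldshlager, Hu and Lin [7] showed that the uniformly sampled iteration is biased on inconsistent least-squares problems. The closest work is their later paper [8]. It shows that the mean update is a pre-conditioned gradient if batches are drawn by squared volume sampling, and derives rates. They treat this sampling as a theoretical proxy, since it needs many Jacobian rows outside the batch. Here such an identity is obtained for ordinary i.i.d. batches, with explicit bounds on both the pre-conditioner and the second moment.

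**Decoupling the Pre-conditioner:** Independent batches for the gradient and the pre-conditioner are standard in subsampled Newton methods [9], and have been proposed for language models [10]. Such a scheme can have the same mean as looEF, but it does not control per-sample loss reductions. As discussed in [8], its detailed rates have required batches large enough to estimate the curvature accurately. Leave-one-out debiasing is familiar from jackknife instrumental variables [11]. For two conflicting gradients, undamped looEF is the projection used in PCGrad [12]. Theorem 4.1(a) is a version of Hoeffding's theorem on unbiased estimators of zero [13].

**Expected Projections:** Dereziński et al. [14] showed that an expected residual projection is close to a ridge resolvent, for sub-Gaussian vectors of large stable rank. Niu et al. [15] treat row sampling when the sample size exceeds a leverage-dependent threshold. Theorem 5.1 is less precise than these results, but needs neither hypothesis. One half of its proof resembles the recursion used to analyse randomly pivoted Cholesky [16].

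## 3 Preliminaries

**Softmax Classification:** A model with parameters $\theta\in\mathbb R^P$ maps an input to logits $z\in\mathbb R^C$, $C\ge2$, with Jacobian $J$ and probabilities $p=\mathrm{softmax}(z)$. For a label $y$, the logit gradient is $r=p-e_y$ and the per-sample gradient is $g=J^\top r$. The loss is $\mathcal L(\theta)=\mathbb E[-\log p_y]$, and it is assumed that $\nabla\mathcal L=\mathbb E g$. The data distribution may be a population or a finite training set. Write
$$g=\rho x,\qquad \rho=\|r\|/\sqrt2\in(0,1],\qquad \Sigma=\mathbb E[xx^\top],\tag{1}$$
and assume that $\Sigma$ is finite. It is twice the population version of the iEF matrix of [3]. Dependence on $\theta$ is usually suppressed, and $\|v\|_W^2=v^\top Wv$.

In the *two-class linear model*, $z=(\theta^\top\phi,0)$ for a feature vector $\phi$. Then $\rho=1-p_y$ and $x=\pm\phi$, so $\Sigma$ is the Gauss-Newton matrix and does not depend on $\theta$.

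**EF-Type Updates:** A batch consists of $M\ge2$ i.i.d. samples, whose gradients form the rows of $G\in\mathbb R^{M\times P}$. The parameters move against
$$G^\top K^{-1}s,\qquad K=GG^\top+\Lambda,\tag{2}$$
where $s\in\mathbb R^M$ is a scaling vector and $\Lambda\succeq0$ is a diagonal damping. With $\Lambda=\lambda I$, the choice $s_n=1$ gives EF and $s_n=\|r_n\|^2$ gives iEF.

A subscript $-n$ means that sample $n$ is removed. Define
$$A_{-n}=I-G_{-n}^\top(G_{-n}G_{-n}^\top+\Lambda_{-n})^{+}G_{-n},$$
where $+$ denotes the pseudo-inverse. Without damping, $A_{-n}$ projects onto the orthogonal complement of the other gradients. When $K$ is invertible, block inversion gives
$$G^\top K^{-1}e_n=[K^{-1}]_{nn}\,A_{-n}g_n,\qquad 1/[K^{-1}]_{nn}=\Lambda_{nn}+g_n^\top A_{-n}g_n.\tag{3}$$

## 4 Self-Influence Issue of Empirical Fisher Methods

By Eqn. (3), sample $n$ contributes $s_n[K^{-1}]_{nn}A_{-n}g_n$ to the update. The factor $[K^{-1}]_{nn}$ depends on $g_n$ itself, so gradients that cancel in $\nabla\mathcal L$ need not cancel in the mean update. We call this the *self-influence* issue.

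### 4.1 Formal Definition

The *record* of a sample is $\xi=(g,z,y)$. A *rule* is any permutation-invariant map $U(\xi_1,\dots,\xi_M)\in\mathbb R^P$. Rules are tested on affine models $z=b+J\theta$ at $\theta=0$, with finitely supported distributions of $(b,J,y)$.

- $U$ is *unbiased* if $\mathbb EU=0$ whenever $\nabla\mathcal L=0$.
- $U$ is *consistent* if $\mathbb EU=0$ whenever the labels are drawn from the model's own probabilities. This is a weaker requirement.
- $U$ is *EF-type* if it equals Eqn. (2) on batches with linearly independent gradients. Here $\Lambda_{nn}$ is a fixed function of $(z_n,y_n)$, and $s$ is any function of the batch that is unchanged when one $g_n$ is replaced by $-g_n$.

**Theorem 4.1.** *Let $P>M$.*

*(a) A rule is unbiased if and only if $U=\sum_n\Phi(\xi_{-n})g_n$ for some matrix-valued function $\Phi$.*

*(b) If an EF-type rule is unbiased, then for some scalar function $h$,*
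$$s_n=h(\xi_{-n})\big/[K^{-1}]_{nn}\tag{4}$$
*on all batches with linearly independent gradients. Conversely, every rule $\sum_nh(\xi_{-n})A_{-n}g_n$ is unbiased and has this scaling.*

*(c) Let $C\ge3$ and $\Lambda=\lambda I$ with $\lambda\ge0$. An EF-type rule whose scaling is positive and depends only on logits and labels is not consistent.*

Part (c) covers EF and iEF. It applies at the true parameters of a well-specified model, where the population EF matrix equals the Fisher matrix and the usual objection to EF does not arise.

### 4.2 Illustration on Separable Data

The issue also occurs with two classes, on data that can be fitted exactly.

**Proposition 4.2.** *For every $M\ge2$ and $N\ge M+2$, there is a two-class linear model with $N$ linearly independent feature vectors and the following property. Start undamped mini-batch iEF at $\theta=0$ with constant learning rate $\eta$. With probability tending to one as $\eta\to0$, the training loss grows at least linearly in the number of steps. Such a dataset exists for uniform sampling with replacement, and also for sampling without replacement.*

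The full-batch Gram matrix of this problem always has full rank, so the full-batch iEF flow converges by [3, Theorem 5.3].

## 5 Leave-One-Out Empirical Fisher

### 5.1 Update Formulation

Take $h$ constant in Eqn. (4), and $\Lambda=\lambda\,\mathrm{diag}(\rho_n^2)$ with $\lambda\ge0$. The looEF update is
$$\Delta=\frac1M\,G^\top K^{-1}s_{\rm loo}=\frac1M\sum_{n=1}^MA_{-n}g_n,\qquad (s_{\rm loo})_n=\frac1{[K^{-1}]_{nn}}.\tag{5}$$
The sum defines $\Delta$ even when $K$ is singular. As with EF, an update needs one backward pass and $O(M^2P)$ further operations. For $\lambda=0$ we have $g_n^\top\Delta\ge0$, so no loss in the batch increases to first order.

By Eqn. (3), $(s_{\rm loo})_n=\frac12\|r_n\|^2(\lambda+x_n^\top A_{-n}x_n)$. Undamped looEF is therefore parallel to iEF when all the $x_n$ are equally far from the span of the others. In this sense, the iEF factor $\|r_n\|^2$ follows from unbiasedness.

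Since $A_{-n}$ is independent of $g_n$,
$$\mathbb E\Delta=Q\,\nabla\mathcal L,\qquad Q=\mathbb EA_{-1}\succeq0.\tag{6}$$

### 5.2 Theoretical Connection to Damped NGD

Let $x,x_1,x_2,\dots$ be i.i.d., and let $X_k$ have rows $x_1,\dots,x_k$. Set
$$A_k=I-X_k^\top(X_kX_k^\top+\lambda I)^+X_k,\qquad Q_k=\mathbb EA_k,\qquad D_k=\lambda+x^\top A_kx.$$
Then $Q=Q_{M-1}$. For $\lambda=0$, $D_k$ is the squared distance from a fresh sample to the span of $k$ others. Define two self-normalised versions of the iEF matrix:
$$\Sigma_{\rm lo}=\mathbb E\left[\frac{xx^\top}{\mathbb E[D_{\lfloor M/2\rfloor-1}\mid x]}\right],\qquad \Sigma_{\rm hi}=\mathbb E\left[\frac{xx^\top}{D_{2M}}\right].$$

**Theorem 5.1.** *Suppose that $D_{2M}>0$ almost surely and that $\Sigma_{\rm hi}$ is finite. Then $Q$ is invertible and*
$$I+\tfrac M2\Sigma_{\rm lo}\ \preceq\ Q^{-1}\ \preceq\ 4(I+M\Sigma_{\rm hi}).$$
*Moreover, $I-Q_M\preceq4M\Sigma_{\rm hi}$.*

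The hypothesis always holds for $\lambda>0$. To pass from these matrices to $\Sigma$, a quantitative mini-batch version of the full-rank assumption of [3] is used. With $A=A_{M-2}$, let
$$\omega=\|A^{1/2}\Sigma A^{1/2}\|,\qquad \tau=\mathrm{tr}(A\Sigma).$$

**Assumption 5.2.** *There are $\mu>0$ and $\chi\ge1$ such that, at every $\theta$,*

*(i) $\mathbb E(\omega+\tau/M)^2\le\mu^2$;*

*(ii) $D_{2M}>0$ almost surely, and $M\Sigma_{\rm hi}\preceq(\chi/\mu)\Sigma$.*

Part (i) says that $\mu$ bounds the curvature left unexplained by a batch. Part (ii) says that $D_{2M}$ is, in an averaged sense, at least $M\mu/\chi$. Both parts are verified in Sec. 5.4. From now on,
$$H=\Sigma+\mu I.$$

**Theorem 5.3.** *Under Assumption 5.2,*
$$\frac1{4\chi}H^{-1}\ \preceq\ \frac Q\mu\ \preceq\ 2H^{-1},\qquad \mathbb E\left\|\frac\Delta\mu\right\|_H^2\le8.$$

Thus $\Delta/\mu$ approximates the damped natural gradient $H^{-1}\nabla\mathcal L$ of the whole distribution in the mean, and has bounded noise in the same metric. The damping $\mu$ appears even when $\lambda=0$.

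This can be restated with the indicator of [3], using $H$ as the metric: $\gamma(v)=\|v\|_H/|v^\top\nabla\mathcal L|$. Since $QHQ\preceq2\mu Q$, the value $\gamma(\mathbb E\Delta)$ is at most $\sqrt{8\chi}$ times the smallest possible value.

### 5.3 Convergence Analysis

The optimiser draws a fresh batch at each step and sets
$$\theta_{t+1}=\theta_t-(\eta/\mu)\,\Delta_t.\tag{7}$$
The constant $\mu$ enters only through the learning rate.

**Stationarity for Smooth Objectives**

**Theorem 5.4.** *Suppose Assumption 5.2 holds, $\mathcal L(\theta_0)-\inf\mathcal L\le L_0$, and for all $\theta$ and $v$,*
$$\mathcal L(\theta+v)\le\mathcal L(\theta)+v^\top\nabla\mathcal L(\theta)+\tfrac\beta2\|v\|^2_{H(\theta)}.$$
*With $\eta=\sqrt{L_0/(4\beta T)}$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2_{H(\theta_t)^{-1}}\le16\chi\sqrt{\beta L_0/T}.$$

An $\ell$-Lipschitz gradient gives the smoothness condition with $\beta=\ell/\mu$. In the two-class linear model it holds with $\beta=1/4$.

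**Global Convergence for Convex Objectives**

**Theorem 5.5.** *Suppose Assumption 5.2 holds, $\mathcal L$ is convex, and the law of $xx^\top$ does not depend on $\theta$. Let $\eta=R/\sqrt{8T}$ and $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$. For every $\theta^\circ$ with $\|\theta^\circ-\theta_0\|_H\le R$,*
$$\mathbb E\mathcal L(\bar\theta_T)\le\mathcal L(\theta^\circ)+\frac{12\chi R}{\sqrt T}.$$

**Remark:** The last two hypotheses hold for every two-class linear model, with arbitrary labels. For $u=\theta^\circ-\theta_0$, we may take $R^2=\|u\|_\Sigma^2+\mu\|u\|^2$. The first term is the mean squared change in the logit. The same argument for mini-batch SGD has $(\|\Sigma\|+\mathrm{tr}\,\Sigma/M)\|u\|^2$ in place of $R^2$, and no batch size removes the term $\|\Sigma\|\|u\|^2$.

### 5.4 Applications of looEF

**Proposition 5.6.** *Assumption 5.2 holds in each of the following cases.*

*(a) $\|x\|\le X$ almost surely at every $\theta$, $M\ge4$, and $\lambda=8X^2\log(PM^2)$. One may take $\mu=5\lambda/M$ and $\chi=5$.*

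*(b) The model is two-class linear with $\phi\sim\mathcal N(0,\Sigma)$, and $\Sigma$ has eigenvalues $\sigma_j=j^{-\alpha}$ with $\alpha>1$. Also $M\ge12$, $P\ge3M$ and $\lambda=0$. One may take $\mu=c_\alpha M^{-\alpha}$, where $c_\alpha$ and $\chi$ depend only on $\alpha$.*

In these two cases, the error in Theorem 5.5 is of order
$$\frac{\|u\|_\Sigma}{\sqrt T}+X\|u\|\sqrt{\frac{\log(PM)}{MT}}\qquad\text{and}\qquad\frac{\|u\|_\Sigma+M^{-\alpha/2}\|u\|}{\sqrt T}$$
respectively. In case (b), a unit-variance logit along the $k$-th eigenvector is matched to fixed accuracy in $O(1+(k/M)^\alpha)$ steps. For $M<k$ this improves faster than linearly with the batch size.

**Many Classes:** The proofs of Theorems 5.1, 5.3, 5.4 and 5.5 and of Proposition 5.6(a) use nothing about $g$ except $g=\rho x$, $0<\rho\le1$ and $\mathbb Eg=\nabla\mathcal L$. Two other choices therefore qualify, each with one backward pass.

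1. Draw $c\sim p$ and take $g=x=J^\top(e_c-e_y)$, as in contrastive learning rules. Then $\Sigma=F+\tilde F$, the sum of the exact Fisher matrix and the population EF matrix. For any network with bounded $J$ and the damping of Proposition 5.6(a), $Q/\mu$ lies between $1/20$ and $2$ times $(F+\tilde F+\mu I)^{-1}$, whatever the number of classes.
2. Draw $c\ne y$ uniformly and take $x=(C-1)J^\top(e_c-e_y)$ and $\rho=p_c$. For affine logits the law of $x$ does not depend on $\theta$. Theorem 5.5 then covers multi-class regression, with the factor $C-1$ entering through $H$.

## 6 Optimality among Mini-Batch Empirical Fisher Methods

Unbiasedness might be expected to cost speed. To test this, looEF is compared with every method whose step lies in the span of the current batch. This includes Eqn. (2) with any scaling and damping. The competitor may be biased, and its coefficients may depend on the true distribution and on future batches.

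**Theorem 6.1.** *Consider a two-class linear model satisfying Assumption 5.2 with $\lambda=0$. Let $\theta'_0=\theta_0,\theta'_1,\dots,\theta'_T$ be any random sequence whose $t$-th step lies in the span of the features of the $t$-th batch. Suppose that, for some $B>0$ and all $t$,*
$$\mathbb E\|\theta'_{t+1}-\theta'_t\|_H^2\le1,\qquad \mathbb E\|\theta'_T-\theta_0\|_\Sigma^2\le B^2.$$
*For $\epsilon\in(0,1]$, let*
$$T'=\left\lceil144\chi^2\,(B^2+2\sqrt\chi\,BT)/\epsilon^2\right\rceil.$$
*With a suitable constant learning rate, undamped looEF obeys the same step bound and satisfies*
$$\mathbb E\mathcal L(\bar\theta_{T'})\le\mathbb E\mathcal L(\theta'_T)+\epsilon.$$
*In the setting of Proposition 5.6(b), the competitor's step bound may be weakened to $\mathbb E\|\theta'_{t+1}-\theta'_t\|_\Sigma^2\le1$. The conclusion then holds with $T'=\lceil c'_\alpha(B^2+BT)/\epsilon^2\rceil$, where $c'_\alpha$ depends only on $\alpha$.*

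Here $B$ bounds the root-mean-square change that the competitor makes to the logit. For fixed $B$, $\epsilon$ and $\chi$, we have $T'=O(T)$, with no further dependence on the spectrum, the dimension, the batch size or the labels.

## 7 Conclusions and Future Work

Requiring a mini-batch EF-type method to respect stationary points fixes its scaling vector up to leave-one-out factors. The simplest admissible choice can be read from the inverse Gram matrix. Under Assumption 5.2, it approximates damped NGD in the population iEF metric. On two-class linear models, its undamped form is optimal in the sense of Theorem 6.1.

Natural next steps are to add momentum, to verify the undamped assumption for neural network gradients, and to test the method in practice. Limitations are listed in Appendix F.

## A Analysis of the Self-Influence Issue

### A.1 Proof of Theorem 4.1

**Polarisation.** Let $\mathcal N$ be a convex set of finitely supported laws of records, and suppose $\int U\,d\nu^{\otimes M}=0$ for all $\nu\in\mathcal N$. For $\nu_1,\dots,\nu_M\in\mathcal N$, the polynomial $\int U\,d(\sum_it_i\nu_i)^{\otimes M}$ vanishes for all $t\ge0$. Its coefficient of $t_1\cdots t_M$ is therefore zero. By symmetry of $U$,
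$$\int U\,d(\nu_1\otimes\dots\otimes\nu_M)=0.\tag{8}$$
The laws used to define unbiasedness form a convex set, as do those used to define consistency.

**Part (a).** Sufficiency follows from independence.

For necessity, any record $(g,z,y)$ is produced by $b=z$ and $J=rg^\top/\|r\|^2$. So $\mathcal N$ consists of all finitely supported laws with $\int g\,d\nu=0$. Its linear span $\mathcal W$ consists of all finitely supported signed measures with $\int g\,d\nu=0$. To see this, write such a measure as $\nu_+-\nu_-$ and add to both parts a unit atom with gradient $-\int g\,d\nu_+$.

Choose a linear projection $\pi$ from the finitely supported signed measures onto $\mathcal W$. Let $\delta_n$ be the unit atom at $\xi_n$. Then
$$\bigotimes_m\delta_m=\bigotimes_m\pi\delta_m+\sum_n\Big(\bigotimes_{m<n}\pi\delta_m\Big)\otimes(\delta_n-\pi\delta_n)\otimes\Big(\bigotimes_{m>n}\delta_m\Big).$$
Integrate $U$ against both sides. The first term on the right vanishes by Eqn. (8), leaving $U=\sum_nU_n$.

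Since $\pi\nu=\nu$ on $\mathcal W$, the function $\xi_n\mapsto U_n$ integrates to zero against every $\nu\in\mathcal W$. Its integral against a general $\nu$ is thus a linear function of $\int g\,d\nu$. Hence $U_n=\Phi_n(\xi_{-n})g_n$. Averaging over permutations gives a single function $\Phi$.

**Part (b).** On a linearly independent batch, Eqn. (3) gives $U=\sum_ns_n[K^{-1}]_{nn}A_{-n}g_n$. The $n$-th term is odd in $g_n$ and even in every other gradient.

Replace each $g_n$ by $\varepsilon_ng_n$ with independent uniform signs, multiply $U$ by $\varepsilon_1$, and average. This leaves only the first term. Applied to the representation in (a), the same operation removes each term $n\ne1$, because $\Phi(\xi_{-n})$ does not involve $\varepsilon_n$. Therefore
$$c\,A_{-1}g_1=\bar\Phi(\xi_{-1})\,g_1,\qquad c=s_1[K^{-1}]_{11},$$
for some matrix $\bar\Phi(\xi_{-1})$.

Fix $\xi_{-1}$ and let $V=\mathrm{span}(g_2,\dots,g_M)$. The range of $I-A_{-1}$ lies in $V$. So $A_{-1}g\ne0$ for $g\notin V$, and $A_{-1}$ has rank at least $P-M+1\ge2$. It follows that $c$ depends on $\xi_1$ only through $g_1$.

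Suppose $g,g'\notin V$ have linearly independent images under $A_{-1}$. Choose $t\ne0$ with $g+tg'\notin V$. Linearity of $\bar\Phi$ gives $c(g)=c(g+tg')=c(g')$. Any two vectors outside $V$ can each be compared in this way with a generic third vector. Hence $c$ is constant, which is Eqn. (4).

The converse follows from (a) and Eqn. (3).

**Part (c).** Let $a\in\mathbb R^C$ have non-zero entries summing to zero. Take $b=0$, uniform labels, and $J$ with rows $-a_ce_n^\top$. This model is well specified, and label $y$ has gradient $a_ye_n$. Call its law of records $\nu_n$. The vector $a$ may be chosen separately for each $n$.

Under $\nu_1\otimes\dots\otimes\nu_M$ the gradients are orthogonal. The first coordinate of $U$ is then $s_1\psi(a_{y_1})$, where $\psi(t)=t/(\lambda+t^2)$ and $a$ is the vector chosen for $\nu_1$. If $U$ were consistent, Eqn. (8) would give
$$\sum_y\bar s(y)\psi(a_y)=0,$$
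where $\bar s(y)>0$ is the mean of $s_1$ given $y_1=y$. This mean does not depend on $a$.

Summing over the cyclic shifts of $a=(C-1,-1,\dots,-1)$ gives $\psi(C-1)=(C-1)\psi(1)$. This forces $(C-1)^2=1$, which contradicts $C\ge3$. ∎

### A.2 Proof of Proposition 4.2

Let $S$ be the set of indices in $\{1,2,3,4\}$ that occur in a batch. Let
$$q=\Pr(S=\{1,2\})=\Pr(S=\{3,4\})>0,\qquad \varepsilon=q/40\le1/80.$$
Give every sample label 1, and take the features
$$\phi_1=e_1,\quad\phi_2=8e_1+\varepsilon e_2+\varepsilon e_3,\quad\phi_3=e_2,\quad\phi_4=8e_2+\varepsilon e_1+\varepsilon e_4,$$
with $\phi_n=e_n$ for $n>4$. These are linearly independent.

Write $m_n=\theta^\top\phi_n$, so that $\rho_n=1/(1+e^{m_n})$. Undamped iEF, understood as the limit $\lambda\downarrow0$, adds $2\eta u$ to $\theta$. Here $u$ is the minimum-norm solution of $\phi_n^\top u=\rho_n$ for $n$ in the batch. Samples with $n>4$ do not affect $u_1,\dots,u_4$.

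**Ordinary batches.** If $S$ is neither $\{1,2\}$ nor $\{3,4\}$, then $|u_1|,|u_2|\le2$. There are three cases.

- If $S$ contains at most one index from each pair, its Gram matrix is at least $I/2$. So $(u_1,\dots,u_4)$ has norm at most 2.
- If $S\supseteq\{1,3\}$, then $u_1=\rho_1$ and $u_2=\rho_3$.
- If $S=\{1,2,4\}$, then $u_1=\rho_1$. Eliminating $u_3,u_4$ and minimising the norm gives
$$u_2=\frac{8(\rho_4-\varepsilon\rho_1)-\varepsilon(8\rho_1-\rho_2)}{64+2\varepsilon^2}.$$
The case $S=\{2,3,4\}$ is symmetric.

Also $u_3=0$ if $2\notin S$, and $u_4=0$ if $4\notin S$. Hence $\phi_n^\top u\le18$ for all $n\le4$.

**Harmful batches.** If $S=\{1,2\}$, then $u_1=\rho_1$, $u_4=0$ and
$$u_2=u_3=-\frac{8\rho_1-\rho_2}{2\varepsilon}.$$
When $m_1\le1$ we have $8\rho_1-\rho_2\ge1$. Both $\phi_3^\top u$ and $\phi_4^\top u$ are then at most $-20/q$, while $\phi_1^\top u,\phi_2^\top u\le1$. The case $S=\{3,4\}$ is symmetric.

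**Conclusion.** As long as $m_1,m_3\le1$, the margins of each pair are bounded above by $2\eta$ times a random walk. Its i.i.d. steps equal $-20/q$ when $S$ is the other pair, and $18$ otherwise. The mean step is at most $-2$.

By the strong law of large numbers, both walks have finite suprema and tend to $-\infty$ linearly. The probability that both suprema are at most $1/(2\eta)$ tends to one as $\eta\to0$. On that event the comparison holds at all times, and $\mathcal L\ge-m_1/N$ grows at least linearly. ∎

## B Mean and Second Moment of the looEF Update

### B.1 Proof of Theorem 5.1

**Two identities.** For $\lambda>0$ we have $A_k=\lambda(\lambda I+X_k^\top X_k)^{-1}$, and for $\lambda=0$ it is an orthogonal projection. The Sherman–Morrison formula and Gram–Schmidt orthogonalisation respectively give
$$A_{k-1}-A_k=\frac{A_{k-1}x_kx_k^\top A_{k-1}}{\lambda+x_k^\top A_{k-1}x_k}.\tag{9}$$
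Thus $A_k$, $Q_k$ and $D_k$ decrease with $k$.

For $k\le2M$, the matrix $X_kX_k^\top+\lambda I$ is almost surely invertible. Apply Eqn. (3) to $X_k$ to write $I-A_k$ as a sum of $k$ identically distributed rank-one terms. Taking expectations here and in Eqn. (9) gives
$$I-Q_k=k\,\mathbb E\frac{A_{k-1}xx^\top}{D_{k-1}},\qquad Q_{k-1}-Q_k=\mathbb E\frac{A_{k-1}xx^\top A_{k-1}}{D_{k-1}}.\tag{10}$$
Since $D_{k-1}\ge D_{2M}$, the Cauchy–Schwarz inequality shows that the first expectation exists and that
$$|v^\top(I-Q_k)w|\le k\,\big(v^\top(Q_{k-1}-Q_k)v\big)^{1/2}\,\|w\|_{\Sigma_{\rm hi}}.\tag{11}$$

**Upper bound on $Q^{-1}$.** The differences in Eqn. (11) telescope when the batch size varies. For $M\le k<2M$, write
$$v^\top w=v^\top Q_kw+v^\top(I-Q_k)w.$$
Since $Q_k\preceq Q\preceq I$, the first term is at most $\|v\|_Q\|w\|$. Over this range of $k$,
$$\sum_kk^2\le3M^3,\qquad\sum_k(Q_{k-1}-Q_k)\preceq Q.$$
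Average over $k$, and use Eqn. (11) and Cauchy–Schwarz:
$$v^\top w\le\|v\|_Q\big(\|w\|+\sqrt{3M}\,\|w\|_{\Sigma_{\rm hi}}\big)\le2\|v\|_Q\,\|w\|_{I+M\Sigma_{\rm hi}}.$$
Taking $w=(I+M\Sigma_{\rm hi})^{-1}v$ gives $(I+M\Sigma_{\rm hi})^{-1}\preceq4Q$. In particular, $Q_0,\dots,Q_{M-1}$ are invertible.

**Lower bound on $Q^{-1}$.** Cauchy–Schwarz conditional on $x$ gives
$$\mathbb E\left[\frac{(v^\top A_kx)^2}{D_k}\,\middle|\,x\right]\ge\frac{(v^\top Q_kx)^2}{\mathbb E[D_k\mid x]}.$$
For $\lfloor M/2\rfloor-1\le k\le M-2$, Eqn. (10) therefore yields
$$Q_{k+1}\preceq Q_k-Q_k\Sigma_{\rm lo}Q_k\preceq(Q_k^{-1}+\Sigma_{\rm lo})^{-1}.$$
The last step uses $I-Y\preceq(I+Y)^{-1}$ for $Y=Q_k^{1/2}\Sigma_{\rm lo}Q_k^{1/2}$. Invert and sum. There are at least $M/2$ values of $k$, and every $Q_k^{-1}$ is at least $I$, so $Q^{-1}\succeq I+\frac M2\Sigma_{\rm lo}$.

**Bound on $I-Q_M$.** Fix $v$, and put $d_k=v^\top(I-Q_k)v$ and $f=\|v\|^2_{\Sigma_{\rm hi}}$. We may assume $d_M>0$. Eqn. (11) gives $d_k^2\le k^2(d_k-d_{k-1})f$. Since $d_k$ increases, for $M<k\le2M$,
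$$\frac1{d_{k-1}}-\frac1{d_k}\ge\frac{d_k-d_{k-1}}{d_k^2}\ge\frac1{4M^2f}.$$
Summing gives $d_M\le4Mf$. ∎

### B.2 Proof of Theorem 5.3

Realise $A=A_{M-2}$ using samples $3,\dots,M$ of the batch. Put $\zeta=\|A^{1/2}HA^{1/2}\|\le\omega+\mu$. Assumption 5.2(i) gives
$$\mathbb E\zeta^2\le4\mu^2,\qquad\mathbb E[\zeta(\omega+\tau/M)]\le2\mu^2.\tag{12}$$

**Mean.** Theorem 5.1 and Assumption 5.2(ii) give
$$Q^{-1}\preceq4(I+\chi\Sigma/\mu)\preceq(4\chi/\mu)H.$$
Conversely, $A\preceq\zeta H^{-1}$, so $Q\preceq\mathbb EA\preceq2\mu H^{-1}$.

**Second moment.** By Eqn. (9), $A_{-1}=A^{1/2}(I-ww^\top)A^{1/2}$, where $\|w\|\le1$ and $w$ does not depend on sample 1. For every $v$,
$$\|A_{-1}v\|_H^2\le\zeta\,v^\top Av,\qquad\|(A_{-1}-A)v\|_H^2\le\zeta\,(w^\top A^{1/2}v)^2.\tag{13}$$

Write $g_n=\bar g+\tilde g_n$ with $\bar g=\nabla\mathcal L$. Since $\mathbb E[gg^\top]\preceq\Sigma$, both $\bar g\bar g^\top$ and $\mathbb E[\tilde g\tilde g^\top]$ are at most $\Sigma$. Split $\Delta=\bar\Delta+\tilde\Delta$ accordingly. Convexity and Eqn. (13) give
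$$\mathbb E\|\bar\Delta\|_H^2\le\mathbb E\|A_{-1}\bar g\|_H^2\le\mathbb E[\zeta\omega].$$

For the centred part, exchangeability gives
$$\mathbb E\|\tilde\Delta\|_H^2=\frac1M\mathbb E\|A_{-1}\tilde g_1\|_H^2+\frac{M-1}M\,\mathbb E\langle A_{-1}\tilde g_1,A_{-2}\tilde g_2\rangle_H.$$
The first expectation is at most $\mathbb E[\zeta\tau]$. The inner product equals
$$\langle A\tilde g_1,A_{-2}\tilde g_2\rangle_H+\langle(A_{-1}-A)\tilde g_1,A\tilde g_2\rangle_H+\langle(A_{-1}-A)\tilde g_1,(A_{-2}-A)\tilde g_2\rangle_H.$$
Sample 2 enters the first term only through $\tilde g_2$, and sample 1 enters the second only through $\tilde g_1$. Both terms have mean zero. By Cauchy–Schwarz, symmetry and Eqn. (13), the third has mean at most
$$\mathbb E\|(A_{-1}-A)\tilde g_1\|_H^2\le\mathbb E[\zeta\omega].$$

By Eqn. (12), each of $\bar\Delta$ and $\tilde\Delta$ has second moment at most $2\mu^2$. Hence $\mathbb E\|\Delta\|_H^2\le8\mu^2$. ∎

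## C Convergence Analysis

**Proof of Theorem 5.4.** Smoothness, Eqn. (6) and Theorem 5.3 give
$$\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]\le\mathcal L(\theta_t)-\frac\eta{4\chi}\|\nabla\mathcal L(\theta_t)\|^2_{H(\theta_t)^{-1}}+4\beta\eta^2.$$
Summing over $t$ bounds the required average by $4\chi\big(L_0/(\eta T)+4\beta\eta\big)$. Substituting $\eta$ gives the result. ∎

**Proof of Theorem 5.5.** The matrices $A_k$ depend only on the outer products $x_nx_n^\top$, so $Q$ and $H$ do not depend on $\theta$. Let $V_t=\mathbb E\|\theta_t-\theta^\circ\|^2_{Q^{-1}}$. Expand the square, and use Eqn. (6), convexity and Theorem 5.3:
$$V_{t+1}\le V_t-\frac{2\eta}\mu\big(\mathbb E\mathcal L(\theta_t)-\mathcal L(\theta^\circ)\big)+\frac{32\chi\eta^2}\mu.$$
Also $V_0\le4\chi R^2/\mu$. Summing and applying Jensen's inequality gives
$$\mathbb E\mathcal L(\bar\theta_T)-\mathcal L(\theta^\circ)\le\frac{2\chi R^2}{\eta T}+16\chi\eta=\frac{8\sqrt2\,\chi R}{\sqrt T}\le\frac{12\chi R}{\sqrt T}.\qquad∎$$

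## D Verification of Assumption 5.2

**Proof of Proposition 5.6(a).** Since $D_{2M}\ge\lambda$, we have $M\Sigma_{\rm hi}\preceq M\Sigma/\lambda=5\Sigma/\mu$. This is part (ii).

For part (i), the matrix Chernoff bound [17, Theorem 1.1] is used in the following form. Suppose independent positive semi-definite $P\times P$ matrices have norms at most $\kappa$ and their sum has mean $I$. Then the sum is at least $I/2$, except with probability at most $Pe^{-1/(8\kappa)}$.

Put $m=M-2\ge M/2$ and $W=\lambda I+m\Sigma$. Apply the bound to the $m$ matrices $W^{-1/2}x_nx_n^\top W^{-1/2}$, together with $\lambda W^{-1}$ split into sufficiently small deterministic pieces. With $\kappa=X^2/\lambda$, it gives
$$\lambda I+X_m^\top X_m\succeq W/2$$
except with probability at most $M^{-2}$.

On this event $A\preceq2\lambda W^{-1}$, so $\omega\le2\lambda/m\le4\lambda/M$. In all cases $\omega,\tau\le X^2$. Therefore
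$$\big(\mathbb E(\omega+\tau/M)^2\big)^{1/2}\le(4\lambda+2X^2)/M\le5\lambda/M.\qquad∎$$

**Proof of Proposition 5.6(b).** Signs do not affect the quantities involved, so take $x=\phi$ and $\Sigma$ diagonal.

*Part (i).* Put $m=M-2$ and $k=\lfloor m/2\rfloor$. Write $X_m^\top=\Sigma^{1/2}\Omega$ with $\Omega$ standard Gaussian. Let $\Omega_1$ be its first $k$ rows and $\Omega_2$ the rest, and let $\Sigma_2=\mathrm{diag}(\sigma_j)_{j>k}$. Three results from [18] are used.

- Theorem 9.1 gives $\omega=\|A\Sigma^{1/2}\|^2\le\sigma_{k+1}+\|\Sigma_2^{1/2}\Omega_2\|^2\|\Omega_1^+\|^2$.
- Proposition 10.4 gives $\Pr\big(\|\Omega_1^+\|\ge et\sqrt m/(m-k+1)\big)\le t^{-(m-k+1)}$ for $t\ge1$. Since $m-k\ge5$, it follows that $\mathbb E\|\Omega_1^+\|^4=O(m^{-2})$.
- Proposition 10.1 gives $\mathbb E\|\Sigma_2^{1/2}\Omega_2\|\le\sqrt{m\sigma_{k+1}}+\sqrt{\mathrm{tr}\,\Sigma_2}$. This norm is $\sqrt{\sigma_{k+1}}$-Lipschitz in $\Omega_2$. By Gaussian concentration, its fourth moment is $O\big((m\sigma_{k+1}+\mathrm{tr}\,\Sigma_2)^2\big)$.

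Since $\Omega_1$ and $\Omega_2$ are independent,
$$(\mathbb E\omega^2)^{1/2}=O(\sigma_{k+1}+\mathrm{tr}\,\Sigma_2/m)=O_\alpha(M^{-\alpha}).$$
The $j$-th diagonal entry of $\Sigma^{1/2}A\Sigma^{1/2}$ is at most $\min(\omega,\sigma_j)$, so $\tau\le k\omega+\mathrm{tr}\,\Sigma_2$. This proves (i) with $\mu=c_\alpha M^{-\alpha}$.

*Part (ii).* The matrix $\Sigma^{1/2}A_{2M}\Sigma^{1/2}$ differs from $\Sigma$ by a matrix of rank at most $2M$. By interlacing, its $M$ largest eigenvalues are at least $\sigma_{3M}$. So $D_{2M}/\sigma_{3M}$ dominates a chi-squared variable with $M$ degrees of freedom, and
$$\mathbb ED_{2M}^{-2}\le\frac1{\sigma_{3M}^2(M-2)(M-4)}.$$
Cauchy–Schwarz, $\mathbb E(v^\top x)^4=3\|v\|_\Sigma^4$ and $M\ge12$ give
$$M\Sigma_{\rm hi}\preceq3\Sigma/\sigma_{3M}.\tag{14}$$
This proves (ii) with $\chi=\max(1,3^{1+\alpha}c_\alpha)$. The derivation of Eqn. (14) applies to any Gaussian covariance with $\sigma_{3M}>0$. ∎

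## E Proof of Theorem 6.1

Let $w_t=\theta'_{t+1}-\theta'_t$, and let $\Pi_t$ be the orthogonal projection onto the span of the $t$-th batch. Since $\lambda=0$, Theorem 5.1 and Assumption 5.2(ii) give
$$\mathbb E\Pi_t=I-Q_M\preceq(4\chi/\mu)\Sigma.$$
Also $w_t=\Pi_tw_t$ and $\mathbb E\|w_t\|^2\le1/\mu$. For each fixed $v$, Cauchy–Schwarz therefore gives
$$\mathbb E|v^\top w_t|\le\big(\mathbb E\|\Pi_tv\|^2\big)^{1/2}\big(\mathbb E\|w_t\|^2\big)^{1/2}\le\frac{2\sqrt\chi}\mu\|v\|_\Sigma.\tag{15}$$
No assumption on how $w_t$ was chosen is needed here.

Let $u=\mathbb E\theta'_T-\theta_0$. Jensen's inequality gives $\|u\|_\Sigma\le B$ and $\mathcal L(\theta_0+u)\le\mathbb E\mathcal L(\theta'_T)$. Summing Eqn. (15) over $t$ with $v=u$ gives $\mu\|u\|^2\le2\sqrt\chi\,BT$. Hence
$$\|u\|_H^2\le R^2:=B^2+2\sqrt\chi\,BT.$$

Apply Theorem 5.5 with $\theta^\circ=\theta_0+u$ and $T'$ steps. The error is at most $12\chi R/\sqrt{T'}\le\epsilon$. By Theorem 5.3, each looEF step has mean squared $H$-norm at most $8\eta^2=R^2/T'\le1$.

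In the Gaussian case, $\Sigma^{1/2}w_t$ lies in the span of $M$ i.i.d. vectors with law $\mathcal N(0,\Sigma^2)$. Let $\Pi'_t$ be the projection onto this span. Theorem 5.1 and Eqn. (14), applied to that law, give $\mathbb E\Pi'_t\preceq12\Sigma^2/\sigma_{3M}^2$. Thus
$$\mathbb E|v^\top w_t|\le\big(\mathbb E\|\Pi'_t\Sigma^{-1/2}v\|^2\big)^{1/2}\big(\mathbb E\|w_t\|_\Sigma^2\big)^{1/2}\le\frac{\sqrt{12}}{\sigma_{3M}}\|v\|_\Sigma.$$
The ratio $\mu/\sigma_{3M}$ depends only on $\alpha$. This bound can therefore replace Eqn. (15), and the rest of the proof is unchanged. ∎

## F Limitations

**Scope of the Guarantees:** For general networks, only the mean update, its second moment and stationarity are controlled. The loss bound needs convexity and a fixed law of $xx^\top$. The optimality theorem is for two-class linear models. It does not cover momentum, and it makes no claim about the best dependence on $\epsilon$. The learning rates depend on problem constants.

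**Full-Rank Condition:** Without damping, Assumption 5.2 is verified only for the Gaussian model of Proposition 5.6(b). It fails for a finite training set sampled with replacement, because samples can repeat. Eqn. (6) still holds in that case, but the rates stated here need damping, as in Proposition 5.6(a).

**Absence of Experiments:** The results are theoretical. No claim is made about how looEF compares with iEF on practical tasks.
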